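# Learning Norm-Bounded Polyhedral Conformal Sets: Near-Minimax Rates and the Cost of Recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhou and Zhu learn an uncertainty set with $K$ hyperplanes in $\mathbb R^d$ from $n$ observations and recalibrate its radius on a second sample. For equal sample sizes and exact optimization, they bound the suboptimality gap of the robust decision at a fixed context by $\tilde O(\sqrt{Kd/n})$. We determine, up to logarithmic factors, how far this bound can be improved.

We keep their density and Lipschitz conditions, with suitable fixed constants. Residuals have norm at most $1$ and normals have dual norm at most $B\in[1,\sqrt d]$, in the Euclidean or $\ell_\infty/\ell_1$ geometry. Let the miscoverage level $\alpha\le1/4$ be fixed, let $d\ge6$ and $K\le2^d$, and let $n$ exceed $KB^2$ by a polylogarithmic factor. Then the minimax expected positive gap, over all procedures with marginal coverage, has order
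$$\min\{(KB\sqrt d/n)^{1/2},\ (KB^2/n)^{1/3}\}.$$
At $B=\sqrt d$ this matches their bound. For smaller $B$, recalibration itself is an obstacle: however a residual score is learned, ordinary split conformal recalibration has best possible rate
$$\min\{(Kd/n)^{1/2},\ (KB^2/n)^{1/4}\}.$$
We attain the faster rate by leaving the learning step unchanged and recalibrating with a small, heavy-tailed random perturbation of the radius. Finite-sample marginal coverage is preserved.

## 1 Introduction

Robust optimization chooses the decision whose worst loss over an uncertainty set is smallest. A set built from data has to meet two demands. It must contain the outcome with a prescribed probability, and it should keep the worst-case loss low. Conformal prediction meets the first demand for any score (Vovk et al., 2005; Johnstone and Cox, 2021). The second is a learning problem, which becomes harder as the outcome gains coordinates and the set gains facets.

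Chen, Zhou and Zhu (2026), hereafter CZZ, treat the two demands in separate steps. They fit $K$ hyperplanes to $n$ observations by minimizing the robust loss, and then reset the radius using $m$ new observations. Their Theorem 2 bounds the gap to an oracle by $\tilde O(\sqrt{V/n}+m^{-1/2})$ plus the optimization error, where $V=O(Kd\log 2K)$ is a VC dimension. They give no lower bound. This leaves open whether order $Kd$ observations are needed, and whether the second step loses anything beyond the visible term $m^{-1/2}$.

We answer both questions in terms of a norm bound $B\in[1,\sqrt d]$ on the normals, with residuals scaled to the unit ball. Define
$$
\psi_n=\min\Big\{\Big(\frac{KB\sqrt d}{n}\Big)^{1/2},\Big(\frac{KB^2}{n}\Big)^{1/3}\Big\},\qquad
\phi_n=\min\Big\{\Big(\frac{Kd}{n}\Big)^{1/2},\Big(\frac{KB^2}{n}\Big)^{1/4}\Big\}. \tag{1}
$$
The table gives the minimax rates up to logarithmic factors, for $m=n$ and exact optimization. The upper bounds require Assumption 1 and $n\ge KB^2\,\mathrm{polylog}(nd)$. The lower bounds hold under that assumption with explicit constants, for $\alpha\le1/4$, $d\ge6$ and $K\le2^d$.

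| Procedures | Expected positive gap | Observations needed for gap $\varepsilon$ |
|---|---|---|
| Any learned residual score, then ordinary recalibration | $\phi_n$ | $\min\{Kd/\varepsilon^2,\ KB^2/\varepsilon^4\}$ |
| All procedures with marginal coverage | $\psi_n$ | $\min\{KB\sqrt d/\varepsilon^2,\ KB^2/\varepsilon^3\}$ |

At $B=\sqrt d$ both rates equal $\sqrt{Kd/n}$, so under the assumptions of CZZ alone their rate can be improved only by logarithmic factors. For bounded $B$ the rates separate polynomially. One such case is that of residuals with bounded coordinates and normals with bounded $\ell_1$ norm. The effective dimension then falls from $Kd$ to $K\sqrt d$, and the dimension-free exponent rises from $1/4$ to $1/3$.

No choice of residual score achieves this gain, but a small change to the second step does. We subtract independent truncated Pareto noise from each calibration score and add a fresh copy to the final radius.

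**Related work.** Efficiency bounds for learned conformal sets usually come from uniform convergence (Bai et al., 2022; Bao et al., 2025; Le Bars and Humbert, 2025). Minimax results are available for density level sets under smoothness assumptions (Lei and Wasserman, 2014; Ohn, 2026). Closest in geometry are the margin bounds of Gottlieb et al. (2018) for polytopes and of Lauer (2023) for scenario programs. Lauer removes the dimension from bounds on the violation probability and leaves the effect of the margin on cost for future work. Our upper bound of order $\phi_n$ is a margin argument of this kind. The contributions are the faster rate $\psi_n$, the procedure attaining it, and the two matching lower bounds. Appendix A credits the techniques we use.

## 2 Problem Setup and Preliminaries

As in the gap theorem of CZZ, we fix a context $x$ and a predictor $\hat f$. Let $U=Y-\hat f(X)\in\mathbb R^d$ be the residual, with law $P$. We absorb $\hat f(x)$ into the loss, so that $g(z,u)$ is the loss of decision $z\in\mathcal Z$ at residual $u$. The robust loss of a set is
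$$\mathcal L(\mathcal C)=\inf_{z\in\mathcal Z}\ \sup_{u\in\mathcal C}g(z,u).$$
For $\theta=(w_k,b_k)_{k\le K}$ in a class $\Theta$, define
$$s(u;\theta)=\max_{k\le K}(w_k^\top u+b_k),\qquad \mathcal C(\theta,r)=\{u:s(u;\theta)\le r\},\qquad \mathcal L(\theta,r)=\mathcal L(\mathcal C(\theta,r)).$$
Let $R^\star(\theta)$ be the $(1-\alpha)$-quantile of $s(U;\theta)$. The oracle $\theta^\star$ minimizes $\mathcal L(\theta,R^\star(\theta))$ over $\Theta$, and $\mathcal L^\star$ is the minimum.

A *procedure* maps i.i.d. residuals and independent randomness to a set $\hat{\mathcal C}\subseteq\mathbb R^d$ of any shape. It may know $g$, $\Theta$ and all constants. It is *valid* for $P$ if $\mathbb P\{U_{\rm new}\in\hat{\mathcal C}\}\ge1-\alpha$ for an independent $U_{\rm new}\sim P$. Its gap is
$$\Delta=\mathcal L(\hat{\mathcal C})-\mathcal L^\star .$$
We measure performance by $\mathbb E\Delta_+$, where $\Delta_+=\max\{\Delta,0\}$. This controls $\Delta$ in probability, and it gives no credit for occasionally returning a very small set. All maps and suprema are assumed measurable. The constants $c,C>0$ may change between lines and are universal unless stated otherwise.

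### 2.1 Preliminaries: Ordinary Recalibration

Let $\mathcal D_n$ and $\mathcal D_m$ be independent samples of sizes $n,m>1/\alpha$. Put $c_n=\lceil(n+1)(1-\alpha)\rceil$, so that $c_n\le n$ and $1-\alpha<c_n/n\le1-\alpha+2/n$. Write $R(\mathcal D_n;\theta)$ for the $c_n$-th smallest score on $\mathcal D_n$.

A procedure uses *ordinary recalibration* if it learns a function $\hat s:\mathbb R^d\to\mathbb R$ from $\mathcal D_n$ and returns $\{\hat s\le\hat R\}$, where $\hat R$ is the $c_m$-th smallest value of $\hat s$ on $\mathcal D_m$. The learning rule may be randomized, and $\hat s$ need not be polyhedral. The method of CZZ belongs to this class.

## 3 Jittered Conformal Recalibration

### 3.1 Proposed Algorithm

**Step 1: Learn the polyhedron.** As in CZZ, find $\hat\theta\in\Theta$ with
$$\mathcal L(\hat\theta,R(\mathcal D_n;\hat\theta))\le\inf_{\theta\in\Theta}\mathcal L(\theta,R(\mathcal D_n;\theta))+\epsilon_{\rm opt}. \tag{2}$$

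**Step 2: Recalibrate with jitter.** Draw independent copies $\xi_1,\dots,\xi_{m+1}$ of
$$\xi=\min\{1,\ \psi_n/\zeta\},\qquad \zeta\sim\mathrm{Unif}(0,1). \tag{3}$$
Let $\tilde R$ be the $c_m$-th smallest of the values $s(U_j';\hat\theta)-\xi_j$, where $\mathcal D_m=\{U_1',\dots,U_m'\}$. Return
$$\hat{\mathcal C}=\mathcal C(\hat\theta,\ \tilde R+\xi_{m+1}). \tag{4}$$

The output is a polyhedron with the learned normals, so the final robust program has the same form as in CZZ. If (3) is replaced by a constant, the two shifts cancel and (4) is ordinary recalibration.

### 3.2 Choice of the Jitter

The following calculation motivates (3), and Lemma 1 makes it rigorous. At resolution $\gamma$, the class has entropy about $H(\gamma)=K\min\{d,B^2/\gamma^2\}$. Suppose that mass $p$ lies about $\gamma$ above the learned radius. Step 1 can overstate its coverage of this mass by about
$$\sqrt{\frac{pH(\gamma)}{n}}\ \le\ \frac{p\,\psi_n}{\gamma}+\frac{\gamma H(\gamma)}{4n\psi_n}.$$
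The jitter reaches this mass with probability $\psi_n/\gamma$, which repays the first term whatever $p$ is. The second term involves $\gamma H(\gamma)$, whose maximum is $KB\sqrt d$.

## 4 Theoretical Analysis

We state validity, upper bounds and lower bounds in that order. Proofs are in Appendices B and C.

### 4.1 Validity of the Jittered Set

**Theorem 1 (Validity).** *For every law $P$ and every rule used in Step 1, the set (4) is valid.*

This is the usual split conformal guarantee, applied to a randomized score.

### 4.2 Upper Bounds on the Suboptimality Gap

Let $(\|\cdot\|,\|\cdot\|_*)$ be either $(\ell_2,\ell_2)$ or $(\ell_\infty,\ell_1)$. Put $\ell=\log(en)$ in the first case and $\ell=\log(en)\log(ed)$ in the second.

**Assumption 1 (Regularity).** For every $\theta\in\Theta$:

- (a) $\|U\|\le1$ almost surely and $\max_k\|w_k\|_*\le B$, where $1\le B\le\sqrt d$.
- (b) $s(U;\theta)$ has a density, which is at least $\kappa$ on $[R^\star(\theta)-\rho,R^\star(\theta)+\rho]$.
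- (c) If $\mathcal C(\theta,r)$ meets the unit ball, then $\mathcal L(\theta,r)$ is finite and $\mathcal L(\theta,r+t)\le\mathcal L(\theta,r)+L_rt$ for all $t\ge0$.

Conditions (b) and (c) are those of CZZ, with the neighborhood and the range of radii made explicit. Condition (a) replaces their VC condition. When $n\ge KB^2$, we have
$$n^{-1/2}\le\sqrt{KB^2/n}\le\psi_n\le\phi_n\le1. \tag{5}$$

Let $P_n$ be the empirical law of $\mathcal D_n$. For a jitter $\xi\ge0$ independent of $U$, define
$$G_\xi=\sup_{\theta\in\Theta,\ r\in\mathbb R}\Big[P_n(\mathcal C(\theta,r))-\mathbb P\{s(U;\theta)\le r+\xi\}\Big]\ \ge0 .$$
This is the largest overstatement of coverage that the jitter fails to repay. The next lemma bounds it without any density assumption.

**Lemma 1 (One-Sided Uniform Convergence).** *Under Assumption 1(a) with $n\ge KB^2$:*

1. *The jitter (3) satisfies $\mathbb EG_\xi\le C\ell\psi_n$.*
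2. *The constant jitter $\xi\equiv\phi_n$ satisfies $\mathbb EG_\xi\le C\sqrt\ell\,\phi_n$.*

**Theorem 2 (Upper Bounds).** *There is a constant $C$, depending only on $\kappa$ and $\rho$, with the following property. Suppose Assumption 1 and (2) hold, $n\ge CKB^2\ell^3$ and $m\ge C\log(en)$.*

1. *Jittered recalibration satisfies*
$$\mathbb E\Delta_+\le CL_r(\ell\,\psi_n+m^{-1/2})+\epsilon_{\rm opt}.$$
2. *Ordinary recalibration of $s(\cdot\,;\hat\theta)$ satisfies*
$$\mathbb E\Delta_+\le CL_r(\sqrt\ell\,\phi_n+m^{-1/2})+\epsilon_{\rm opt}.$$

### 4.3 Lower Bounds on the Suboptimality Gap

Throughout this subsection, $\alpha\le1/4$, $d\ge6$, $K\le2^d$ and $1\le B\le\sqrt d$. For either pair of norms, Section 5 constructs one decision problem and one class $\Theta$, neither of which depends on the sample size. Let $\mathcal P$ be the set of laws for which they satisfy Assumption 1 with $\kappa=\alpha$, $\rho=1/4$ and $L_r=1$.

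**Theorem 3 (All Valid Procedures).** *If a procedure uses $N\ge KB^2$ observations in total and is valid for every $P\in\mathcal P$, then*
$$\sup_{P\in\mathcal P}\mathbb E\Delta_+\ \ge\ \sup_{P\in\mathcal P}\mathbb E\max\{\Delta,-\tfrac12\}\ \ge\ c\,\alpha\,\psi_N .$$

**Theorem 4 (The Cost of Ordinary Recalibration).** *Let $n\ge KB^2$. Suppose a procedure satisfies one of the following:*

1. *It uses ordinary recalibration, with $n$ learning observations and any $m>1/\alpha$.*
2. *It uses $n$ observations in total, and $\mathbb P\{P(\hat{\mathcal C})\ge1-\alpha\}\ge0.9$ for every $P\in\mathcal P$.*

*Then for some $P\in\mathcal P$,*
$$\mathbb P\{\Delta\ge c\,\phi_n\}\ge1/28 .$$

Taking $m=n$ and $N=2n$ gives the table in Section 1. Part 1 of Theorem 4 shows that even unlimited recalibration data do not close the separation. Part 2 shows that the faster rate is also unavailable if the realized set must have probability $1-\alpha$ with high confidence.

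**Remark 1 (Bounded densities).** Suppose all score densities are also at most $\bar f$. Then $G_0\le G_\xi+\bar f\,\mathbb E\xi$, where $G_0$ corresponds to zero jitter. Lemma 1 and Lemma 5 in Appendix B then give the rate $\ell\psi_n$ for ordinary recalibration, with constants depending on $\bar f$. The laws used to prove Theorem 3 have score densities at most $3$, so $\psi_n$ remains a lower bound in that smaller model. Thus the jitter removes the need for an upper bound on the density.

**Remark 2 (Bounded sets).** CZZ require the normals to positively span $\mathbb R^d$. If $K\ge2(d+1)$, Theorems 3 and 4 hold for a class satisfying this requirement (Appendix C.5).

## 5 A Hard Decision Problem

We describe the Euclidean version. Appendix C.2 gives a change of coordinates that produces the $\ell_\infty/\ell_1$ version. The context is constant.

**The loss.** Put $d_0=\lfloor(d-2)/4\rfloor$ and $d_1=d-1-2d_0\ge d/2$, and write $\mathbb R^d=\mathbb R\times\mathbb R^{2d_0}\times\mathbb R^{d_1}$. Let $a=2^{-27}$. Appendix C.2 constructs unit vectors $v_1,\dots,v_K\in\mathbb R^{2d_0}$ with
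$$\|v_k\|_\infty\le d_0^{-1/2},\qquad v_k^\top v_l\le1-16a\quad(k\ne l). \tag{6}$$
A decision is $z=(z_1,\dots,z_K)$ with $z_k\in\mathbb R^{d_1}$ and $\|z_k\|_2\le B/8$. Set
$$w_k(z)=(\tfrac12,\ \tfrac12v_k,\ z_k),\qquad g(z,u)=\max_{k\le K}w_k(z)^\top u .$$
The loss is convex in each argument, and for $K=1$ it is a linear objective. The class $\Theta$ consists of the parameters $\theta_z=(w_k(z),0)_{k\le K}$, so $s(\cdot\,;\theta_z)=g(z,\cdot)$.

**The residual laws.** Choose a scale $\lambda\in[B/\sqrt d,1]$, a mass $p\in(0,\alpha/2]$ and a bias $\eta\in(0,1/3]$. Put
$$\gamma=a\lambda,\qquad q=\lceil B^2/(2\lambda^2)\rceil,\qquad M=Kq .$$
Since $1\le B^2/\lambda^2\le d$, we have $q\le\min\{d_1,B^2/\lambda^2\}$. For $k\le K$, $i\le q$ and $\tau=\pm1$, define the segment
$$E_{k,i,\tau}=\{(-\tfrac12+2t,\ \tfrac12v_k,\ \tfrac\tau2e_i):\ \gamma\le t\le2\gamma\}.$$
For $\sigma\in\{\pm1\}^{K\times q}$, the law $P_\sigma$ places:

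- mass $p(1+\eta\tau\sigma_{k,i})/(2M)$ uniformly on each $E_{k,i,\tau}$;
- mass $\pi_-=1-\alpha-p(1+\eta)/2$ uniformly on the axis points $(2t,0,0)$ with $-\frac12\le t\le0$;
- mass $\pi_+=\alpha-p(1-\eta)/2$ uniformly on the axis points $(2t,0,0)$ with $0\le t\le\frac12$.

These masses sum to one, with $\pi_-\ge1/2$ and $\alpha/2\le\pi_+\le\alpha$.

**Why the problem is hard.** A set with robust loss below $\gamma$ can meet only one segment of each pair, so a learner must guess which one is heavier. Say that $\mathcal C$ *charges* a segment if it contains a part of positive length. Call $\hat\sigma\in\{\pm1\}^{K\times q}$ *consistent* with $\mathcal C$ if $\hat\sigma_{k,i}=\tau$ whenever $\mathcal C$ charges $E_{k,i,\tau}$ but not $E_{k,i,-\tau}$. Let $\mathrm{err}$ be the fraction of coordinates in which $\hat\sigma$ and $\sigma$ differ.

**Lemma 2 (Coverage Lost to Wrong Guesses).** *If $\hat\sigma$ is consistent with $\mathcal C$, then*
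$$P_\sigma(\mathcal C)\le1-\alpha-p\eta\,\mathrm{err}+\Phi(\mathcal L(\mathcal C))+p\,\mathbf 1\{\mathcal L(\mathcal C)\ge\gamma\}, \tag{7}$$
*where $\Phi(t)=2\alpha t$ for $t\ge0$ and $\Phi(t)=\max\{t,-\frac12\}$ for $t<0$.*

**Lemma 3 (Regularity of the Example).** *Every $P_\sigma$ belongs to $\mathcal P$ and has $\mathcal L^\star=0$. All its score densities are at most $2+p/\gamma$.*

Inequality (7) allows two ways to recover lost coverage: increase the loss gradually, or jump to loss $\gamma$. A randomized radius can make the jump with small probability. To make this unprofitable, the proof of Theorem 3 takes $p$ of order $\gamma$. Against ordinary recalibration we can take $p$ constant, which gives the larger bound.

## 6 Conclusion and Discussion

Under the conditions above, the rate of CZZ is optimal up to logarithms in the absence of a norm restriction. With such a restriction, ordinary recalibration can be polynomially suboptimal, and a perturbed radius attains the minimax rate up to logarithms.

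The results have several limits. They concern a fixed context, and they are statistical: Step 1 remains a nonconvex problem. The factor $K$ in the lower bounds uses a loss with $K$ linear pieces. The jitter requires a known value of $B$, and its coverage guarantee averages over the jitter. We have not optimized the constants or logarithms, and we make no claim about gains at small sample sizes.

## Appendix A: Extended Related Work

Intersections of $K$ halfspaces have VC dimension $O(Kd\log2K)$ (Blumer et al., 1989), and this is tight for $d\ge4$ (Csikós et al., 2018). A norm bound does not reduce this quantity, because rescaling a score preserves its family of sublevel sets. Exploiting such a bound requires a margin, a device also used for chance constraints by Luedtke and Ahmed (2008). The discretizations in Lemma 4 are standard. One is Maurey's sampling argument, as used by Schapire et al. (1998). Another is a one-bit Gaussian sketch in the spirit of Kremer et al. (1999).

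The proof of Lemma 1 combines chaining with brackets (Ossiander, 1987) and negative offset terms (Liang et al., 2015). The sum $\sum_j\gamma_jH(\gamma_j)$ in that proof has a precedent. Bartl and Mendelson (2025) showed that Talagrand's $\gamma_1$ functional governs uniform approximation of the distribution functions of Gaussian marginals. Their estimate is two-sided and uses the regularity of the Gaussian law. Lemma 1 is one-sided and holds for every law on the ball, because the jitter supplies the offsets. Our lower bounds use Assouad's method (see Tsybakov, 2009).

Randomized conformal scores are commonly used to break ties and obtain exact coverage (Vovk et al., 2005; Romano et al., 2020). It is also known that mixing sets convexifies the trade-off between size and coverage (see Barber et al., 2021). Here randomization improves the rate of learning, even though negative gaps earn no credit. Lu et al. (2026) prove a separation between randomized and deterministic predictors for a different problem, calibrated multiaccuracy.

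## Appendix B: Proofs in Sections 4.1 and 4.2

### B.1 Proof for Theorem 1

Write $U'_{m+1}=U_{\rm new}$. Given $\hat\theta$, the variables $s(U'_j;\hat\theta)-\xi_j$ for $j\le m+1$ are i.i.d. By symmetry, the last is at most the $c_m$-th smallest of the others with probability at least $c_m/(m+1)\ge1-\alpha$. This event is exactly $\{U_{\rm new}\in\hat{\mathcal C}\}$. ∎

### B.2 Proof for Lemma 1

We first replace the polyhedra by finite families. The auxiliary randomness $\omega$ is independent of the data and appears only in the analysis.

**Lemma 4 (Random Separators).** *Assume 1(a), $n\ge KB^2$ and $1/(2\sqrt n)\le\gamma\le1$. There is a random family $\mathcal A_\omega$ of sets with*
$$\log|\mathcal A_\omega|\le H(\gamma):=CK\ell\min\{d,B^2/\gamma^2\}$$
*such that each $(\theta,r)$ is assigned a member $A\in\mathcal A_\omega$ with the following property. For each fixed $u$ with $\|u\|\le1$, with probability at least $1-n^{-2}$ over $\omega$,*
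$$s(u;\theta)\le r\ \Longrightarrow\ u\in A\ \Longrightarrow\ s(u;\theta)\le r+\gamma. \tag{8}$$

*Proof.* Clip each $b_k-r$ to $[-B,B+2]$. Since $|w_k^\top u|\le B$ on the unit ball, clipping does not change whether $w_k^\top u+b_k-r\le t$ there, for any $t\in[0,1]$. Round the clipped value to $\beta_k$ on a grid of at most $9B/\gamma$ points, with error at most $\gamma/4$.

Below we approximate each $w$ with $\|w\|_*\le B$ by a vector $\tilde w$ from a finite list, so that
$$\mathbb P_\omega\{|(\tilde w-w)^\top u|>\gamma/4\}\le n^{-3}\quad\text{whenever }\|u\|\le1. \tag{9}$$
Then $A=\{u:\max_k(\tilde w_k^\top u+\beta_k)\le\gamma/2\}$ satisfies (8), by a union bound over $K\le n$ hyperplanes. We use three lists.

- *Either geometry.* Take a $\gamma/4$-net of the dual ball of radius $B$. It needs at most $(9B/\gamma)^d$ points, and the event in (9) never occurs.
- *Euclidean geometry.* Append a coordinate to $w$ to obtain $\bar w\in\mathbb R^{d+1}$ of norm $B$. Let $\omega=(\nu_1,\dots,\nu_T)$ consist of independent standard Gaussian vectors. Let $\tilde w$ be the first $d$ coordinates of
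$$\frac{B\sqrt{\pi/2}}{T}\sum_{j\le T}\mathrm{sign}(\bar w^\top\nu_j)\,\nu_j .$$
Given $\omega$, there are at most $2^T$ possible values.
- *The $\ell_\infty/\ell_1$ geometry.* Write $w$ as the mean of a law on $\{0,\pm Be_1,\dots,\pm Be_d\}$. Let $\tilde w$ average $T$ draws from this law, generated from independent uniform variables $\omega$. There are at most $(2d+1)^T$ possible values.

In the last two cases, $\tilde w^\top u$ averages $T$ independent variables with mean $w^\top u$ and sub-Gaussian norm at most $CB$. The probability in (9) is therefore at most $2\exp(-cT\gamma^2/B^2)$, so $T=\lceil CB^2\gamma^{-2}\log(en)\rceil$ suffices. Finally, $\log(9B/\gamma)\le C\log(en)$. Taking the shorter applicable list proves the size bound. ∎

**Part 1.** Write $\psi=\psi_n$, $\gamma_j=2^{-j}$ and $J=\lceil\log_2(1/\psi)\rceil$, so that $\psi/2<\gamma_J\le\psi$. By (5), Lemma 4 applies at each scale $\gamma_0,\dots,\gamma_J$. Let $\omega$ collect the randomness at all scales.

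For a given $(\theta,r)$, let $A_0,\dots,A_J$ be its separators and put $I_j=A_0\cap\dots\cap A_j$. For $1\le j\le J$, put
$$S_j=I_{j-1}\setminus I_j,\qquad \mu_j=\psi/\gamma_{j-1}<1 .$$
The sets $S_1,\dots,S_J,I_J$ partition $I_0$. Hence
$$
P_n(I_J)-\Big[P(I_J)+\sum_{j=1}^J\mu_jP(S_j)\Big]
=\big[P_n(I_0)-P(I_0)\big]+\sum_{j=1}^J\big[(1-\mu_j)P(S_j)-P_n(S_j)\big]. \tag{10}
$$

*The left side of (10).* Fix the data and $(\theta,r)$. The first implication in (8) gives
$$P_n(\mathcal C(\theta,r))\le\mathbb E_\omega P_n(I_J)+(J+1)n^{-2}.$$
Next, suppose (8) holds at $u$ at every scale. If $u\in I_J$, then $s(u;\theta)-r\le\psi\le\xi$ surely. If $u\in S_j$, then $s(u;\theta)-r\le\gamma_{j-1}$, and $\mathbb P\{\xi\ge\gamma_{j-1}\}=\mu_j$. Therefore
$$\mathbf 1_{I_J}(u)+\sum_j\mu_j\mathbf 1_{S_j}(u)\le\mathbb P_\xi\{s(u;\theta)\le r+\xi\}.$$
The left side of this display is at most $1$ even when (8) fails. Integrating over $u$ and $\omega$ gives
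$$\mathbb E_\omega\Big[P(I_J)+\sum_j\mu_jP(S_j)\Big]\le\mathbb P\{s(U;\theta)\le r+\xi\}+(J+1)n^{-2}.$$

Let $Z_0,\dots,Z_J$ be the maxima of the brackets on the right of (10), each taken over all choices of separators from the families. They do not depend on $(\theta,r)$, so
$$G_\xi\le\mathbb E_\omega\sum_{j=0}^JZ_j+2(J+1)n^{-2}. \tag{11}$$

*The right side of (10).* Now fix $\omega$ and take expectations over the data. Hoeffding's maximal inequality and (5) give
$$\mathbb EZ_0\le\sqrt{H(1)/(2n)}\le C\sqrt\ell\,\psi .$$
For a fixed set $S$ and $\mu>0$, the inequality $1-e^{-2\mu}\ge2\mu(1-\mu)$ yields
$$\mathbb Ee^{-2n\mu P_n(S)}=\big(1-P(S)(1-e^{-2\mu})\big)^n\le e^{-2n\mu(1-\mu)P(S)}.$$
There are at most $\exp\sum_{i\le j}H(\gamma_i)$ possible sets $S_j$. Bounding the maximum of the exponentials by their sum and applying Jensen's inequality,
$$\mathbb EZ_j\le\frac{\sum_{i\le j}H(\gamma_i)}{2n\mu_j}=\frac{\gamma_j}{n\psi}\sum_{i\le j}H(\gamma_i).$$
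Since $\sum_{j\ge i}\gamma_j\le2\gamma_i$,
$$\sum_{j=1}^J\mathbb EZ_j\le\frac{2}{n\psi}\sum_{i=0}^J\gamma_iH(\gamma_i)\le\frac{CK\ell}{n\psi}\sum_{i=0}^J\min\{d\gamma_i,\ B^2/\gamma_i\}.$$
Splitting the last sum at $\gamma_i=B/\sqrt d$ bounds it by $4B\sqrt d$. It is also at most $2B^2/\gamma_J\le4B^2/\psi$. By (1), either $KB\sqrt d=n\psi^2$ or $KB^2/\psi=n\psi^2$. In both cases $\sum_{j\ge1}\mathbb EZ_j\le C\ell\psi$.

Finally, $J+1\le C\log(en)$. Taking expectations in (11) proves Part 1.

**Part 2.** Use a single separator at scale $\phi=\phi_n$. The same comparison gives
$$\mathbb EG_\xi\le\sqrt{H(\phi)/(2n)}+2n^{-2}.$$
By (1), $K\min\{d,B^2/\phi^2\}\le n\phi^2$, which proves Part 2. ∎

### B.3 Proof for Theorem 2

**Lemma 5 (From Coverage Error to Gap).** *Suppose Assumption 1 and (2) hold, $n\ge B^2$, and $\min\{n,m\}\ge128(\kappa\rho)^{-2}\log(en)$. Run Step 2 with any jitter $\xi\ge0$ satisfying $\mathbb E\xi\le\kappa\rho^2/8$ and $\mathbb EG_\xi\le\kappa\rho/32$. Then, with $C$ depending only on $\kappa$,*
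$$\mathbb E\Delta_+\le\epsilon_{\rm opt}+CL_r\big(\mathbb E\xi+\mathbb EG_\xi+n^{-1/2}+m^{-1/2}\big).$$

*Proof.* Put $\hat r=R(\mathcal D_n;\hat\theta)$. Monotonicity of $\mathcal L$, condition (c) and (2) give
$$\Delta_+\le\epsilon_{\rm opt}+L_r\Big[\xi_{m+1}+\big(R(\mathcal D_n;\theta^\star)-R^\star(\theta^\star)\big)_++(\tilde R-\hat r)_+\Big]. \tag{12}$$
A score varies by at most $2B$ on the unit ball, so each positive part on the right is at most $2B$.

Given $\hat\theta$, let $F$ be the distribution function of $s(U;\hat\theta)$, and let $\tilde F(r)=\mathbb E_\xi F(r+\xi)$ be that of the jittered score. Let $D_m$ be the sup distance between $\tilde F$ and its empirical version in Step 2. Let $D_n$ be the corresponding distance for $s(U;\theta^\star)$ on $\mathcal D_n$. Set
$$W=G_\xi+D_n+D_m+2/n+2/m,$$
and suppose first that $W\le\kappa\rho/4$.

*The oracle radius.* Let $t_1=(D_n+2/n)/\kappa\le\rho$. By (b), the empirical distribution function of the oracle score at $R^\star(\theta^\star)+t_1$ is at least $1-\alpha+2/n\ge c_n/n$. So the first positive part in (12) is at most $t_1$.

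*The recalibrated radius.* Write $R^\star=R^\star(\hat\theta)$ and $t_2=2(G_\xi+D_m+2/m)/\kappa\le\rho/2$. The definition of $G_\xi$ gives
$$\tilde F(\hat r)\ge1-\alpha-G_\xi .$$
Condition (b) forces $\kappa\rho\le1/2$, so Markov's inequality gives $\mathbb P\{\xi>\rho/2\}\le\kappa\rho/4\le1/2$. We claim that
$$\tilde F(\hat r+t_2)\ge1-\alpha-G_\xi+\kappa t_2/2=1-\alpha+D_m+2/m. \tag{13}$$

- If $\hat r\ge R^\star$, then $\tilde F(\hat r+t_2)\ge F(R^\star+t_2)\ge1-\alpha+\kappa t_2$.
- If $R^\star-\rho\le\hat r<R^\star$, then $(\hat r+\xi,\hat r+\xi+t_2]$ lies in the interval of (b) whenever $\xi\le\rho/2$. Hence $\tilde F(\hat r+t_2)-\tilde F(\hat r)\ge\kappa t_2/2$.
- The case $\hat r<R^\star-\rho$ cannot occur. It would give $\tilde F(\hat r)\le F(R^\star-\rho/2)+\kappa\rho/4\le1-\alpha-\kappa\rho/4<1-\alpha-G_\xi$.

This proves (13). It follows that at least $c_m$ jittered scores are at most $\hat r+t_2$, so $\tilde R\le\hat r+t_2$.

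*Combining the bounds.* Since $t_1+t_2\le2W/\kappa$, in all cases
$$\Delta_+\le\epsilon_{\rm opt}+L_r\big[\xi_{m+1}+2W/\kappa+4B\,\mathbf 1\{W>\kappa\rho/4\}\big].$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives $\mathbb P\{D_n>t\}\le2e^{-2nt^2}$ and, conditionally on $\hat\theta$, $\mathbb P\{D_m>t\}\le2e^{-2mt^2}$. Thus $\mathbb EW\le\mathbb EG_\xi+C(n^{-1/2}+m^{-1/2})$.

Changing one observation changes $G_\xi$ by at most $1/n$, so McDiarmid's inequality gives $\mathbb P\{G_\xi>\mathbb EG_\xi+t\}\le e^{-2nt^2}$. The hypotheses imply $\mathbb EG_\xi+2/n+2/m\le\kappa\rho/16$. Taking $t=\kappa\rho/16$ in the three tail bounds,
$$\mathbb P\{W>\kappa\rho/4\}\le5e^{-\min\{n,m\}\kappa^2\rho^2/128}\le5/n.$$
Since $B\le\sqrt n$, the lemma follows. ∎

For the jitter (3), $\mathbb E\xi=\psi_n\log(e/\psi_n)\le\ell\psi_n$. If the constant in $n\ge CKB^2\ell^3$ is large enough, then $\ell\psi_n$ and $\sqrt\ell\phi_n$ are as small as Lemma 5 requires, and its sample size conditions hold. Part 1 of Theorem 2 follows from Part 1 of Lemma 1. Part 2 follows from Part 2 of Lemma 1, because the constant jitter $\phi_n$ produces the ordinarily recalibrated set. ∎

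## Appendix C: Proofs in Sections 4.3 and 5

### C.1 Proof for Lemma 2

For every $z$ we have $g(z,(2t,0,0))=t$. So every axis point in $\mathcal C$ has $t\le\mathcal L(\mathcal C)$. The density of $t$ is $2\pi_-\ge1$ on $[-\frac12,0]$ and $2\pi_+\le2\alpha$ on $[0,\frac12]$. The axis therefore contributes at most $\pi_-+\Phi(\mathcal L(\mathcal C))$ to $P_\sigma(\mathcal C)$.

At the point of $E_{k,i,\tau}$ with parameter $t$,
$$g(z,u)\ge w_k(z)^\top u=t+\tau z_{k,i}/2 .$$
For any $z$, the losses at a point of $E_{k,i,+}$ and a point of $E_{k,i,-}$ thus sum to at least $2\gamma$. If $\mathcal L(\mathcal C)<\gamma$, then $\mathcal C$ charges at most one segment of each pair, and the segments contribute at most
$$\sum_{k,i}P_\sigma(E_{k,i,\hat\sigma_{k,i}})=\frac{p(1+\eta)}2-p\eta\,\mathrm{err}.$$
This quantity is nonnegative, and the segments never contribute more than $p$. Since $\pi_-+p(1+\eta)/2=1-\alpha$, inequality (7) follows. ∎

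### C.2 Proof for Lemma 3

*The vectors in (6).* Take a maximal subset of $[-1,1]^{d_0}$ with pairwise distances at least $2^{-11}\sqrt{d_0}$. Balls of this radius around its points cover the cube, and each has volume at most $(2^{-11}\sqrt{2\pi e})^{d_0}$. The subset therefore has at least $2^{9d_0}$ points. This is at least $K$, because $d\le4d_0+5\le9d_0$. Map each point $y$ to
$$v=d_0^{-1/2}\Big(y_j,\sqrt{1-y_j^2}\Big)_{j\le d_0}.$$
The images are unit vectors at pairwise distance at least $2^{-11}$. Their inner products are at most $1-2^{-23}=1-16a$.

*Condition (a).* In the Euclidean case, the support lies in the unit ball and $\|w_k(z)\|_2^2\le\frac12+B^2/64\le B^2$.

For the other geometry, let $O$ be an orthogonal $d_1\times d_1$ matrix with entries at most $\sqrt{2/d_1}$ in absolute value, such as the discrete cosine matrix. Transform residuals and normals by
$$(u_0,u',u'')\mapsto(u_0,\ 2\sqrt{d_0}\,u',\ \sqrt{d_1}\,Ou''),\qquad
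(w_0,w',w'')\mapsto\Big(w_0,\ \frac{w'}{2\sqrt{d_0}},\ \frac{Ow''}{\sqrt{d_1}}\Big).$$
This preserves every product $w^\top u$. By (6), the new support lies in $[-1,1]^d$. By Cauchy–Schwarz, the new normals have $\ell_1$ norm at most $\frac12+\frac{\sqrt2}4+\frac B8\le B$.

*Condition (c).* Choosing the decision $z$ shows $\mathcal L(\theta_z,r)\le r$. The point $(2r,0,0)$ lies in $\mathcal C(\theta_z,r)$ and has loss $r$ under every decision. Hence $\mathcal L(\theta_z,r)=r$.

*Condition (b).* All normals have first coordinate $\frac12$, so along each segment the score equals $t$ plus a constant. The score therefore has a density, which is at most $2+p/\gamma$. The axis alone gives density at least $\alpha$ on $[-\frac12,\frac12]$.

By Lemma 2, a set with negative robust loss has probability below $1-\alpha$, so $R^\star(\theta_z)\ge0$. The axis points with $t\le1/4$ have mass
$$\pi_-+\frac{\pi_+}2=1-\alpha+\frac\alpha2-\frac{p(3+\eta)}4\ge1-\alpha,$$
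so $R^\star(\theta_z)\le1/4$. Thus (b) holds with $\kappa=\alpha$ and $\rho=1/4$.

*The oracle.* Take $z_{k,i}=-4\gamma\sigma_{k,i}$ for $i\le q$, and zero otherwise. This is feasible, since $4\gamma\sqrt q\le4aB\le B/8$. On $E_{k,i,\sigma_{k,i}}$, the $k$-th linear piece equals $t-2\gamma\le0$. By (6), every other piece is at most $t-4a+2\gamma\le0$. So $\mathcal C(\theta_z,0)$ contains the heavier segment of each pair and the negative half of the axis. These have total mass $1-\alpha$, so $\mathcal L^\star=0$. ∎

### C.3 Proof for Theorem 3

We first record the testing bound used in both theorems. For a sample of size $N$, choose
$$\eta=\tfrac13\min\{1,\sqrt{M/(pN)}\}. \tag{14}$$
If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma^{\otimes N}\,\|\,P_{\sigma'}^{\otimes N})=\frac{Np\eta}{M}\log\frac{1+\eta}{1-\eta}\le\frac{3Np\eta^2}{M}\le\frac13 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, any estimator from this sample, randomized or not, therefore errs in each coordinate with probability at least $1/4$. Since $\mathrm{err}\le1$, it follows that
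$$\mathbb E\,\mathrm{err}\ge\tfrac14,\qquad\mathbb P\{\mathrm{err}\ge\tfrac18\}\ge\tfrac17. \tag{15}$$

Now take
$$\lambda=\max\{B/\sqrt d,\ (KB^2/N)^{1/3}\},\qquad p=\alpha\gamma .$$
Let $\hat\sigma$ be consistent with $\hat{\mathcal C}$, with unconstrained coordinates set to $+1$. Since $3\alpha\le1$, for every $t$ we have
$$\Phi(t)+p\,\mathbf 1\{t\ge\gamma\}\le\max\{t,-\tfrac12\}.$$
Lemma 3 gives $\Delta=\mathcal L(\hat{\mathcal C})$, and validity gives $\mathbb EP_\sigma(\hat{\mathcal C})\ge1-\alpha$. Average (7) over the prior, the data and the procedure's randomness. By (14) and (15),
$$\mathbb E\max\{\Delta,-\tfrac12\}\ge\frac{p\eta}4=\frac1{12}\min\Big\{p,\sqrt{\frac{pM}N}\Big\}.$$
Finally, $p=\alpha a\lambda\ge\alpha a\psi_N$, and
$$\frac{pM}{N}\ge\frac{\alpha a}2\cdot\frac{KB^2}{\lambda N}=\frac{\alpha a}{2}\,\psi_N^2 .$$
The prior average is thus at least $c\alpha\psi_N$, so the bound holds for some $\sigma$. ∎

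### C.4 Proof for Theorem 4

Take
$$\lambda=\max\{B/\sqrt d,\ (KB^2/n)^{1/4}\},\qquad p=\alpha/2,$$
and define $\eta$ by (14) with $N=n$. Then $\gamma\ge a\phi_n$. Also $M/n\ge KB^2/(2\lambda^2n)=\phi_n^2/2$, which gives $\eta\ge\phi_n/3$.

Suppose $P_\sigma(\mathcal C)\ge1-\alpha$, and some $\hat\sigma$ consistent with $\mathcal C$ has $\mathrm{err}\ge1/8$. By (7), either $\mathcal L(\mathcal C)\ge\gamma$ or $2\alpha\mathcal L(\mathcal C)\ge p\eta/8$. Hence
$$\mathcal L(\mathcal C)\ge\min\{\gamma,\eta/32\}\ge a\phi_n. \tag{16}$$

**Part 1.** The sublevel sets of $\hat s$ are nested. So if one of them charges only $E_{k,i,+}$ within its pair, none charges only $E_{k,i,-}$. A single $\hat\sigma$ is therefore consistent with all of them. It depends only on $\hat s$, so (15) applies whatever $m$ is.

Let $r^\circ$ be the $(1-\alpha)$-quantile of $\hat s(U)$ under $P_\sigma$. Then
$$P_\sigma\{\hat s\le r^\circ\}\ge1-\alpha,\qquad P_\sigma\{\hat s\ge r^\circ\}\ge\alpha .$$
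Greenberg and Mohri (2014) proved that $\mathbb P\{\mathrm{Bin}(m,\alpha)\ge m\alpha\}>1/4$ whenever $\alpha>1/m$. So, conditionally on $\sigma$ and $\hat s$, with probability at least $1/4$ at most $m(1-\alpha)<c_m$ recalibration scores lie strictly below $r^\circ$. On that event $\hat R\ge r^\circ$, so $\hat{\mathcal C}\supseteq\{\hat s\le r^\circ\}$.

Apply (16) to $\{\hat s\le r^\circ\}$ and use monotonicity of $\mathcal L$. Under the prior, $\Delta\ge a\phi_n$ with probability at least $\frac17\cdot\frac14$. The same then holds for some $\sigma$.

**Part 2.** Choose $\hat\sigma$ consistent with $\hat{\mathcal C}$. Under the prior, the events $\{\mathrm{err}\ge1/8\}$ and $\{P_\sigma(\hat{\mathcal C})\ge1-\alpha\}$ hold together with probability at least $\frac17-\frac1{10}>\frac1{28}$. Inequality (16) completes the proof. ∎

### C.5 Proof for Remark 2

Run the construction with $K-d-1\ge K/2$ pieces in place of $K$. This changes $\psi_n$ and $\phi_n$ by constant factors. Append to each score the $d+1$ pieces $y_j^\top u-2B$, where the $y_j$ positively span $\mathbb R^d$ and $\|y_j\|_*\le1/2$. All sublevel sets are now bounded.

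On the unit ball the new pieces are below $-B$, so the scores there are unchanged. A sublevel set that meets the unit ball has $r\ge-B$. For such $r$, the point $(2r,0,0)$ still belongs to the set, because $|r|-2B\le r$. Hence $\mathcal L(\theta_z,r)=r$ in the range required by condition (c). Lemmas 2 and 3, and therefore both lower bounds, continue to hold. ∎
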